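# A Segmentation Law for the Singular Values of Causal Attention with Recency Priors and Bounded Content Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal softmax attention whose scores are the sum of three terms: a content term with bounded queries and keys, an arbitrary descending nonnegative diagonal, and an arbitrary nonincreasing relative-position bias. We bound every singular value from above and below by the value of a max–min segmentation problem on the token sequence. The two bounds agree up to a constant factor and a constant-factor change of index. The constants are exponential in the bound on the content term, but do not depend on context length, head dimension, orientation, the diagonal or the bias. Away from the bottom of the spectrum, this gives the exact order of the singular values for the plain causal mask, sliding windows, linear and logarithmic biases, and products of a fixed number of such layers. For the same scores, and for their bidirectional counterpart without a bias, we also find a necessary and sufficient condition for the spectrum to degenerate to $c\delta_1+(1-c)\delta_0$ with $c<1$. Li and Yao had obtained this limit for purely diagonal scores under a spectral gap assumption.

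## 1 Introduction

A self-attention head mixes $\ell$ tokens through a row-stochastic matrix $A=\operatorname{softmax}(S+M)$, where $S$ holds the scores and $M$ is a mask. The singular values of $A$ measure how many token directions survive this mixing, and at what strength.

Li and Yao (2026) analyze them after replacing $S$ by the diagonal matrix $\Sigma$ of its singular values. They assume that $k$ entries of $\Sigma$ lie far above $\log\ell$ and that all others lie far below. When $k/\ell\to c$, they prove that the eigenvalue and singular-value distributions converge to $c\delta_1+(1-c)\delta_0$, with or without a causal mask. In the causal case with bounded bulk scores, their estimates give

$$\frac1{3(k+j)}\le\sigma_{k+j}(A)\le C\sqrt{\frac{\log(\ell+1)}{j}}.\tag{1}$$

The two sides of (1) differ polynomially in $j$. The gap assumption is sufficient but not necessary. Moreover, as those authors explain, the diagonal replacement is a modeling choice, so their theorems do not apply to scores $QK^\top/\sqrt{d_{qk}}$.

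**From segments to singular values.** Cut an initial part of the sequence into $j$ consecutive segments. For each segment, record the attention that its last token pays to that segment when the content scores are switched off. Let $\tau_j$ be the largest level that all $j$ segments can reach together. We show that, for bounded queries and keys and under two monotonicity conditions, $\sigma_j(A)$ lies between constant multiples of $\tau_{2j-1}$ and $\tau_j$ whenever $2j-1\le\ell$.

**Main contributions.** All results allow a content term with bounded queries and keys, of any rank and orientation. The diagonal model is the case where this term vanishes.

- We prove the segmentation law, with explicit constants, for every context length (Theorem 1). In the diagonal model it holds for every $\Sigma$, with absolute constants.
- We close the gap in (1). For $k\le\ell/2$ and $j\le(1-\delta)(\ell-k)$, the true order is $\min\{1,j^{-1}\log(e\ell/(k+j))\}$ (Theorem 2).
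- We determine the order of the first $(1-\delta)\ell$ singular values under standard positional biases, for one layer and for products of a fixed number of layers (Theorem 3).
- We replace the gap assumption in the degeneration theorem by a necessary and sufficient condition (Theorem 4).

## 2 Related work

**Degeneration of attention.** Dong et al. (2021) prove rank collapse with depth in pure attention networks. Nait Saada et al. (2024) and Hayase et al. (2025) describe the spectra of random unmasked attention matrices. The closest work is Li and Yao (2026). Theorems 1 and 2 sharpen and extend their causal singular-value estimates. Theorem 4 extends their degeneration statements, and its proof starts from a generalization of their diagonal-plus-rank-one decomposition.

**Positional priors and approximation rank.** Positional terms are treated as a prior on attention by Litman and Guo (2026) and Lian (2026). The latter also relates summability of the exponentiated bias to the absence of attention dilution. Chowdhury (2026) uses powers of the Cesàro matrix to explain position bias. Sui et al. (2026) control a row-wise approximation rank through the score rank and a factorization norm. Their theorem requires a common support for all rows, which excludes the full causal mask.

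**Triangular operators.** Estimating singular values by counting intervals is a classical method for Hardy-type integral operators (Edmunds et al., 1988). Lomakina (2003) treats such operators with variable limits of integration. Those kernels have product form on their support, whereas our content term can have full rank. We handle it with the weak-type inequality for triangular truncation (Gohberg and Krein, 1970). Lemma 2 is a variant of that known inequality, and we prove it by the resolvent argument used by Randrianantoanina (2004). We also use the standard Hilbert-space factorization of the exponential kernel, familiar from kernelized attention (Choromanski et al., 2021). The new steps are the segmentation, the weights adapted to it, and the determinant argument that yields matching lower bounds.

## 3 Main result

### 3.1 Setup

Singular values are listed in decreasing order. We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. The notation $x\asymp y$ means that $x/y$ is bounded above and below by positive constants. Throughout, $\delta\in(0,1)$.

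The factorization norm $\gamma_2(H)$ is the minimum of $\max_i\|x_i\|\max_j\|y_j\|$ over all representations $H_{ij}=\langle x_i,y_j\rangle$. It is a norm, it is submultiplicative under $\circ$, and $|H_{ij}|\le\gamma_2(H)\le\|H\|$.

**Assumption 1 (Bounded content).** The content scores $H\in\mathbb R^{\ell\times\ell}$ satisfy $\gamma_2(H)\le B$. We put $\kappa=e^{2B}$.

This holds for $H=QK^\top/\sqrt{d_{qk}}$ whenever $\|q_i\|\|k_j\|\le B\sqrt{d_{qk}}$ for all queries $q_i$ and keys $k_j$. Rotary embeddings preserve these norms and are therefore covered.

For a lower-triangular row-stochastic matrix $P$, let

$$F_i(m)=\sum_{j=i-m+1}^{i}P_{ij},\qquad 0\le m\le i,$$

be the mass that row $i$ gives to its $m$ most recent tokens.

**Assumption 2 (Recency prior).** The matrix $P$ is lower triangular and row-stochastic, and

- (a) $P_{i1}\le P_{i2}\le\dots\le P_{ii}$ for all $i$;
- (b) $F_{i+1}(m)\le F_i(m)$ for all $m\le i<\ell$.

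Causal attention with prior $P$ and content $H$ is

$$A_{ij}=\frac{P_{ij}e^{H_{ij}}}{\sum_vP_{iv}e^{H_{iv}}}.\tag{2}$$

The main example is

$$A=\operatorname{softmax}(H+\Sigma+M),\qquad P=\operatorname{softmax}(\Sigma+M).\tag{3}$$

Here $\Sigma=\operatorname{diag}(s_1,\dots,s_\ell)$ with $s_1\ge\dots\ge s_\ell\ge0$. The mask is $M_{ij}=-\infty$ for $j>i$ and $M_{ij}=b_{i-j}$ for $j\le i$, where $0=b_0\ge b_1\ge\dots\ge-\infty$. Condition (a) is immediate. With $G_m=\sum_{r=0}^{m-1}e^{b_r}$, we have

$$F_i(m)=\frac{e^{s_i}-1+G_m}{e^{s_i}-1+G_i},\qquad 1\le m\le i.\tag{4}$$

This is nondecreasing in $s_i$ and decreasing in $G_i$, which gives (b). The causal model of Li and Yao is (3) with $H=0$ and $b=0$.

### 3.2 The segmentation law

Define the *segmentation numbers* of $P$ by

$$\tau_j=\max_{0=n_0<n_1<\dots<n_j\le\ell}\ \min_{1\le r\le j}F_{n_r}(n_r-n_{r-1}).$$

They satisfy $1=\tau_1\ge\dots\ge\tau_\ell>0$. A single greedy pass decides whether $\tau_j\ge t$ (Lemma 3).

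**Theorem 1 (Segmentation Law).** *Under Assumptions 1 and 2, the matrix (2) has the following properties for every $\ell$.*

1. **Singular-value profile.** *For all $1\le j\le J\le\ell$,*
$$(28\kappa)^{-J/(J-j+1)}\,\tau_J\ \le\ \sigma_j(A)\ \le\ 24\kappa\,\tau_j.\tag{5}$$
*In particular, $\sigma_j(A)\ge(28\kappa)^{-2}\tau_{2j-1}$ whenever $2j-1\le\ell$.*

2. **Operator norm.** *$\|A\|\le2\kappa$.*

3. **Total spectral mass.**
$$\frac1\pi\sum_{j\le i}\frac{A_{ij}}{i-j+1}\ \le\ \|A\|_*\ \le\ 24\kappa^2\sum_{j\le i}\frac{A_{ij}}{i-j+1}.$$

In the diagonal model $\kappa=1$, so part 2 lowers Li and Yao's bound $\sqrt5$ to $2$. This is optimal, because $2$ is the sharp constant in Hardy's inequality, which is the case $\Sigma=0$. Appendix A shows that the exponential dependence on $B$ and on $J/(J-j+1)$ in (5) cannot be avoided.

### 3.3 Spikes and bulk

For $1\le j\le\ell-k$, put

$$\varphi_k(j)=\min\Big\{1,\ \frac1j\log\frac{e\ell}{k+j}\Big\}.$$

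**Theorem 2 (Causal Bulk Profile).** *Let $M$ be the plain causal mask, that is, $b=0$.*

1. **Bulk singular values.** *Consider (3) under Assumption 1. Let $0\le k\le\ell/2$, and suppose that $e^{s_i}\ge4\kappa k$ for $i\le k$ and $s_i\le B$ for $i>k$. Then*
$$\sigma_{k+j}(A)\asymp\varphi_k(j),\qquad1\le j\le(1-\delta)(\ell-k),$$
*with constants depending only on $B$ and $\delta$. The upper bound holds for all $j\le\ell-k$, with a constant depending only on $B$.*

2. **Real and diagonal scores.** *Let $\gamma_2(S)\le B$ and $\operatorname{rank}S\le d$, where $d\ge1$, and let $\Sigma$ hold the singular values of $S$. Then, for $1\le j\le(1-\delta)\ell$,*
$$\sigma_j\big(\operatorname{softmax}(S+M)\big)\asymp\varphi_0(j)\asymp\sigma_j\big(\operatorname{softmax}(\Sigma+M)\big),$$
*with constants depending only on $B$, $d$ and $\delta$.*

For large $\ell$, the spike condition in part 1 follows from Li and Yao's condition $e^{s_k}/\ell\to\infty$. Part 1 improves their counting bound $C_B\log(\ell+1)/t^2$ to

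$$\#\{i>k:\sigma_i(A)>t\}\le C_B\log(e\ell)/t,\qquad t>0.$$

Part 2 justifies their diagonal replacement, up to constants, for causal attention with bounded queries and keys in fixed head dimension. The bidirectional analogue is false, by an example in their Appendix A.

### 3.4 Positional biases and depth

**Theorem 3 (Profiles of Biased and Stacked Attention).**

1. **Products.** *Let $A_1,\dots,A_p$ have the form (2), with a common prior satisfying Assumption 2 and possibly different content scores satisfying Assumption 1. Suppose that $\tau_j\le C_0\,\tau_{\min\{2j,\ell\}}$ for all $j$. Then*
$$\sigma_j(A_p\cdots A_1)\asymp\tau_j^{\,p},\qquad1\le j\le(1-\delta)\ell,$$
*with constants depending only on $B,p,\delta,C_0$.*

2. **Explicit profiles.** *In (3) with $\Sigma=0$, the segmentation numbers have the orders below for all $j\le\ell$, where $w\in\{1,\dots,\ell\}$. Part 1 applies in every case. The implied constants and $C_0$ depend at most on $\alpha$.*

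| Mask or bias | Order of $\tau_j$ |
|---|---|
| Plain causal mask | $\varphi_0(j)$ |
| Window of width $w$, or $b_r=-r/w$ (ALiBi; Press et al., 2022) | $\min\{1,\ (\ell/w+\log_+(w/j))/j\}$ |
| $b_r=-\alpha\log(1+r)$, $0<\alpha<1$ | $\varphi_0(j)^{1-\alpha}$ |
| $b_r=-\log(1+r)$ | $\log(e\ell/j)/\log(e\ell)$ |
| $b_r=-\alpha\log(1+r)$, $\alpha>1$ | $1$ |

In these models the positional term fixes the rate of spectral decay. Bounded content changes only the constants.

### 3.5 Degeneration without separation

In this subsection $A$ is either the causal matrix (3) or the bidirectional matrix $\operatorname{softmax}(H+\Sigma)$. In the bidirectional case, set $G_i=\ell$ for all $i$. Let $A^0$ be the same matrix with $\Sigma=0$. Normalizing each row gives

$$A=D+(I-D)A^0,\qquad D=\operatorname{diag}(d_i),\qquad\frac{d_i}{1-d_i}=(e^{s_i}-1)A^0_{ii}.\tag{6}$$

Write $d_j^\downarrow$ for the decreasing rearrangement of the $d_i$. Let $\mu_A^{\rm sv}$ and $\mu_A^{\rm eig}$ be the empirical distributions of the singular values and of the complex eigenvalues.

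**Theorem 4 (Degeneration Criterion).** *Suppose that Assumption 1 holds.*

1. **Necessary and sufficient condition.** *Let $\ell\to\infty$ with $B$ fixed, where $H$, $\Sigma$ and $b$ may depend on $\ell$. Let $c\in[0,1]$, and if $c=1$ assume also that $G_\ell\to\infty$. The following are equivalent:*
   - *(i) $\mu_A^{\rm sv}$ converges weakly to $c\delta_1+(1-c)\delta_0$;*
   - *(ii) $\mu_A^{\rm eig}$ converges weakly to $c\delta_1+(1-c)\delta_0$;*
   - *(iii) $\ell^{-1}\#\{i:s_i>\log G_\ell+x\}\to c$ for every fixed $x\in\mathbb R$.*

2. **Finite-length error.** *For every $\Sigma$, the sum $\sum_j|\sigma_j(A)-d_j^\downarrow|$ is at most $\kappa$ in the bidirectional case, and at most $24\kappa\log^2(e\ell)$ for the plain causal mask.*

3. **Bidirectional leading modes.** *In the bidirectional case, suppose that $e^{s_i}\ge\ell/\varepsilon$ for $i\le k$ and $e^{s_i}\le\varepsilon\ell$ for $i>k$. Then the singular values of $A$ are uniformly within $3\kappa^2(\varepsilon+\sqrt{k/\ell})$ of the decreasing rearrangement of*
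$$\big(\underbrace{1,\dots,1}_{k},\ \sigma_1(A^0),\dots,\sigma_{\ell-k}(A^0)\big).$$

A positional bias therefore moves the softmax threshold from $\log\ell$ to $\log G_\ell$, and any $o(\ell)$ scores may lie at the threshold. When $H=0$, the bidirectional matrix $A^0$ has singular values $1,0,\dots,0$, and part 3 recovers the $k+1$ surviving modes of Li and Yao.

## 4 Conclusion

For recency priors and bounded content, a one-dimensional segmentation problem controls the singular values of causal attention from both sides. This determines the order of the causal bulk, up to an arbitrarily small fraction of the indices. It also shows how windows, positional biases and a fixed number of layers change that order.

The estimates concern the dependence on context length and spectral index. Since the constants grow exponentially with $B$, they are not numerically informative for heads with very large content scores. Priors that violate Assumption 2, such as general data-dependent forget gates, are not covered.

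## Appendix A. Scope of the assumptions

The first three examples use (3) with $\Sigma=0$.

**Entrywise bounds do not suffice.** Take $b=0$ and $\ell=2n$, with $n$ a power of two. Let the lower-left $n\times n$ block of $H$ be a Hadamard matrix $\mathsf H$, and let all other entries vanish. The corresponding block of $A$ is $\cosh(1)\mathbf1\mathbf1^\top+\sinh(1)\mathsf H$, with each row divided by a number at most $2en$. Hence $\sigma_{n-1}(A)\ge\sinh(1)/(2e\sqrt n)$, whereas $\tau_{n-1}=O(1/n)$. So Assumption 1 cannot be weakened to $|H_{ij}|\le B$.

**The upper constant must be exponential in $B$.** Take $b=0$ and $H=BI$, with $e^B=4\ell$. The off-diagonal entries of $A$ are at most $1/(4\ell)$, so $\sigma_\ell(A)\ge\frac34-\frac14$. Since $\tau_\ell=1/\ell$, we get $\sigma_\ell(A)/\tau_\ell\ge e^B/8$.

**The exponent in the lower bound has the right order.** Take a window of width $2$, so that $\tau_\ell=1/2$, and let $\ell=n(2L+2)$. Split the tokens into $n$ runs, each indexed by $v=1,\dots,2L+2$. In every run, set $H_{v,v-1}=B$ for $2\le v\le L+1$ and $H_{v,v-1}=-B$ for $L+2\le v\le2L+1$. All other entries vanish, so $\|H\|\le B$.

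For each run, define a vector by $x_1=1$ and $x_v=-e^{H_{v,v-1}}x_{v-1}$ for $2\le v\le2L+1$, with all other coordinates zero. Then $\|x\|\ge e^{BL}$. The vector $Ax$ is supported on the two ends of the run, with entries of modulus at most one. Different runs are disjoint, so $\sigma_{\ell-n+1}(A)\le\sqrt2e^{-BL}$. For $J=\ell$ and $j=\ell-n+1$, the exponent $J/(J-j+1)$ in (5) equals $2L+2$.

**Neither monotonicity condition can be dropped.** Take $H=0$. If every row of $P$ attends only to token $1$, then (b) holds, but $\sigma_1=\sqrt\ell$ and $\tau_1=1$.

Next let $\ell=w^2$. Let the rows at multiples of $w$ average their last $w$ tokens, and let the other rows average their whole prefix. Then (a) holds and $\tau_w=1$. However, $\|P\|_{\mathrm F}^2\le2+\log\ell$, so $\sigma_{\lceil w/2\rceil}(P)\to0$.

## Appendix B. Auxiliary lemmas

We use the standard inequalities

$$\sigma_{m+n-1}(X+Y)\le\sigma_m(X)+\sigma_n(Y),\qquad\sigma_{m+n-1}(XY)\le\sigma_m(X)\sigma_n(Y).$$

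In particular, passing to a submatrix or a compression does not increase singular values.

**Lemma 1.** *Let $R$ be nonnegative and lower triangular. Suppose that every row is nondecreasing up to the diagonal and has sum at most $t$. If $|X_{ij}|\le R_{ij}$ for all $i,j$, then $\|X\|\le2t$.*

*Proof.* Put $x_i^*=\max_{1\le m\le i}m^{-1}\sum_{j=i-m+1}^i|x_j|$. The one-sided maximal inequality of Hardy and Littlewood (1930) states that $\|x^*\|_2\le2\|x\|_2$. Row $i$ of $R$ is a nonnegative combination of uniform averages over intervals ending at $i$, with total coefficient at most $t$. Hence $|(Xx)_i|\le tx_i^*$. ∎

**Lemma 2.** *Let $\gamma_2(W)\le\kappa$ and $R_{ij}=h_i\omega_jE_{ij}$. Suppose that every row of $E$ has entries in $[0,1]$, is nondecreasing up to some index, and vanishes after that index. Then, for all $n\ge1$,*

$$\sigma_n(R\circ W)\le\frac{4\kappa\|h\|_2\|\omega\|_2}{n}.$$

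*Proof.* **Step 1.** Let $X$ be positive semidefinite, and let $Y$ be the lower-triangular matrix with $Y+Y^\top=2X$. We claim that $\sigma_n(Y)\le2\operatorname{tr}X/n$.

Assume that $\lambda=\sigma_n(Y)>0$, and put $\Theta=Y(\lambda I+Y)^{-1}$. This matrix is triangular with diagonal entries $X_{aa}/(\lambda+X_{aa})$, so $\operatorname{tr}\Theta\le\operatorname{tr}X/\lambda$. For $y=(\lambda I+Y)x$,

$$\langle\Theta y,y\rangle=\lambda\langle Xx,x\rangle+\|Yx\|^2\ge0,\qquad\|y\|^2=\lambda^2\|x\|^2+2\lambda\langle Xx,x\rangle+\|Yx\|^2.$$

We have $\|Yx\|\ge\lambda\|x\|$ on an $n$-dimensional subspace. On its image under the invertible map $\lambda I+Y$, it follows that $\langle\Theta y,y\rangle\ge\|y\|^2/2$. Thus $\operatorname{tr}\Theta\ge n/2$, which proves the claim.

**Step 2.** Given vectors $u_a$, $v_j$ and integer thresholds $m_a$, put $\Gamma_{aj}=\langle u_a,v_j\rangle\mathbf1_{\{j\le m_a\}}$. List $v_1,\dots,v_\ell$ in order, and insert each $u_a$ after $v_{m_a}$ and before $v_{m_a+1}$. Apply Step 1 to the Gram matrix of this list. Then $2\Gamma$ is a submatrix of $Y$, up to the order of its rows, so

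$$n\sigma_n(\Gamma)\le\sum_a\|u_a\|^2+\sum_j\|v_j\|^2.$$

Rescaling the two families by reciprocal factors gives

$$n\sigma_n(\Gamma)\le2\Big(\sum_a\|u_a\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

**Step 3.** Write $W_{ij}=\langle x_i,y_j\rangle$ with $\|x_i\|^2,\|y_j\|^2\le\kappa$. Put $c_{im}=E_{im}-E_{i,m+1}$, where $E_{i,\ell+1}=0$. Then $E_{ij}=\sum_{m\ge j}c_{im}$ and $\sum_m|c_{im}|\le2$.

Apply Step 2 with indices $a=(i,m)$, thresholds $m_a=m$, and

$$u_{(i,m)}=\operatorname{sgn}(c_{im})|c_{im}|^{1/2}h_ix_i,\qquad v_j=\omega_jy_j.$$

Then $R\circ W=C\Gamma$, where $C_{i,(i,m)}=|c_{im}|^{1/2}$ and all other entries of $C$ vanish. The rows of $C$ have disjoint supports, so $\|C\|\le\sqrt2$. Finally, $\sum_a\|u_a\|^2\le2\kappa\|h\|_2^2$ and $\sum_j\|v_j\|^2\le\kappa\|\omega\|_2^2$. ∎

By Assumption 2(a), $F_i$ is concave with $F_i(0)=0$. It is therefore subadditive, $F_i(m)/m$ is nonincreasing in $m$, and

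$$P_{iv}\le F_i(m)/m\qquad\text{for }v\le i-m.\tag{7}$$

The *greedy segmentation at level $t>0$* is defined as follows. Start with $n_0=0$. Let $n_r$ be the least $i\in(n_{r-1},\ell]$ with $F_i(i-n_{r-1})\ge t$, and stop when there is none. This gives $N=N(t)$ blocks $I_r=(n_{r-1},n_r]$ of lengths $L_r$, and a possibly empty remainder $I_{N+1}=(n_N,\ell]$. For $i\in I_r$, write $u_i=i-n_{r-1}$.

**Lemma 3.** *Under Assumption 2:*

1. *$N(t)\ge j$ if and only if $\tau_j\ge t$;*
2. *$L_1\le\dots\le L_N$;*
3. *if $r\le N$ and $L_r\ge2$, then $F_i(L_r)\le2t$ for all $i\ge n_r$;*
4. *if $r\le N$ and $i\in I_r$, then $F_i(u_i)\ge tu_i/L_r$.*

*Proof.* If $N\ge j$, the first $j$ blocks show that $\tau_j\ge t$. Conversely, let $(n_r')$ be a segmentation with $j$ blocks of mass at least $t$. If $n_{r-1}\le n_{r-1}'$, then $F_{n_r'}(n_r'-n_{r-1})\ge t$, so $n_r$ exists and $n_r\le n_r'$. Induction proves part 1.

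If $L_r\ge2$, minimality of $n_r$ gives $F_{n_r-1}(L_r-1)<t$. By (b), $F_i(L_r-1)<t$ for all $i\ge n_r$. So no later block is shorter than $L_r$, and $F_i(L_r)\le tL_r/(L_r-1)\le2t$. This proves parts 2 and 3.

For part 4, (b) and concavity give $F_i(u_i)\ge F_{n_r}(u_i)\ge(u_i/L_r)F_{n_r}(L_r)$. ∎

## Appendix C. Proof of Theorem 1

Put $W_{ij}=e^{B+H_{ij}}$, so that $1\le W_{ij}\le\kappa$. Expanding the exponential entrywise gives $\gamma_2(W)\le e^B\sum_nB^n/n!=\kappa$. The matrix $A$ is obtained by dividing each row of $P\circ W$ by a number in $[1,\kappa]$. Hence

$$\kappa^{-1}P\le A\le\kappa P\ \text{ entrywise},\qquad\kappa^{-1}\sigma_j(P\circ W)\le\sigma_j(A)\le\sigma_j(P\circ W).\tag{8}$$

The second comparison also holds for corresponding submatrices. Part 2 follows from (8) and Lemma 1.

### C.1 Upper bound

Fix $t>\tau_j$ and take the greedy segmentation at level $t$, so that $N<j$. Let $m$ of the $N$ blocks have length one. By Lemma 3(2), these are the first $m$ tokens. Put $n=N-m$.

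Write $P=P^{\rm init}+P^{\rm near}+P^{\rm far}$. The matrix $P^{\rm init}$ keeps the first $m$ columns, and so contains the first $m$ rows entirely. Of the remaining entries in a row $i\in I_r$, the matrix $P^{\rm near}$ keeps those in the columns $I_{r-1}\cup I_r$, and $P^{\rm far}$ keeps the rest. Clearly $\operatorname{rank}(P^{\rm init}\circ W)\le m$.

**Near part.** Let $i\in I_r$ with $m<r\le N+1$. Then $F_i(u_i)\le2t$. This follows from Lemma 3(3) if $i$ ends one of the $N$ blocks, and from the stopping rule otherwise. If $r\ge m+2$, subadditivity and Lemma 3(3) give

$$F_i(u_i+L_{r-1})\le F_i(u_i)+F_i(L_{r-1})\le4t.\tag{9}$$

So every row of $P^{\rm near}$ has sum at most $4t$. Lemma 1 gives $\|P^{\rm near}\circ W\|\le8\kappa t$.

**Far part.** Define

$$\omega_v=L_s^{-1/2}\quad(v\in I_s,\ m<s\le N),\qquad h_i=\frac{4t\sqrt{L_{r-1}}}{u_i+L_{r-1}}\quad(i\in I_r,\ m+2\le r\le N+1),$$

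and set all other weights to zero.

Let $i\in I_r$ and $v\in I_s$ with $m<s\le r-2$. By (7), (9) and $L_s\le L_{r-1}$, we have $P_{iv}/\omega_v\le h_i$. On this range $P_{iv}/\omega_v$ is nondecreasing in $v$, because both $P_{iv}$ and the block lengths are. Lemma 2 therefore applies to $P^{\rm far}$.

We have $\|\omega\|_2^2=n$. Since $\sum_{u\ge1}L/(u+L)^2\le1$, we also have $\|h\|_2^2\le16t^2n$. Hence $\sigma_{n+1}(P^{\rm far}\circ W)\le16\kappa t$.

Adding the three parts gives $\sigma_j(A)\le\sigma_{m+n+1}(P\circ W)\le24\kappa t$. Now let $t\downarrow\tau_j$.

### C.2 Lower bound

Let $X^{(k)}$ denote the matrix $X$ with its first $k$ rows and columns deleted. We prove the stronger statement

$$\sigma_j(A^{(k)})\ge(28\kappa)^{-J/(J-j+1)}\tau_{k+J},\qquad k\ge0,\quad1\le j\le J\le\ell-k.\tag{10}$$

Take the greedy segmentation at level $t=\tau_{k+J}$. We use only the blocks $I_{k+1},\dots,I_{k+J}$, which lie in $(k,\ell]$. For $i$ in such a block $I_r$, put

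$$\theta_i=\frac{tu_i}{L_rF_i(u_i)}.$$

By Lemma 3(4), $0<\theta_i\le1$. Let $R_{iv}=\theta_iP_{iv}$ when both indices lie in the chosen blocks, and $R_{iv}=0$ otherwise. Using the orthonormal vectors $e_r=L_r^{-1/2}\mathbf1_{I_r}$, form the lower-triangular $J\times J$ matrix

$$T_{rs}=e_r^\top(R\circ W)e_s,\qquad k<r,s\le k+J.$$

It arises from $(P\circ W)^{(k)}$ by a contraction and a compression. By (8), $\sigma_j(T)\le\kappa\,\sigma_j(A^{(k)})$.

A row $i\in I_r$ of $R$ has mass exactly $tu_i/L_r$ on $I_r$. Averaging over the block gives

$$t/2\le T_{rr}\le\kappa t.$$

By (7), the entries of this row to the left of $I_r$ are at most $t/L_r$. The block lengths are nondecreasing, so Lemma 2 applies to the part of $R$ outside its diagonal blocks, with $\omega_v=L_s^{-1/2}$ on $I_s$ and $h_i=tL_r^{-1/2}$ on $I_r$. Here $\|\omega\|_2^2=J$ and $\|h\|_2^2=t^2J$. Consequently,

$$\sigma_n(T)\le\kappa t+\frac{4\kappa tJ}n\le\frac{5\kappa tJ}{n},\qquad1\le n\le J.$$

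The determinant of $T$ is both the product of its diagonal entries and the product of its singular values. Since $J^{j-1}/(j-1)!\le e^J$,

$$(t/2)^J\le\det T\le\sigma_j(T)^{J-j+1}\prod_{n<j}\frac{5\kappa tJ}{n}\le e^J(5\kappa t)^{j-1}\sigma_j(T)^{J-j+1}.$$

It follows that $\big(\sigma_j(T)/(\kappa t)\big)^{J-j+1}\ge(10e\kappa)^{-J}$. As $10e<28$, this proves (10). The case $k=0$ completes part 1.

### C.3 Total spectral mass

The Toeplitz matrix $\big((i-j+\frac12)^{-1}\big)_{i,j}$ has a symbol of constant modulus $\pi$, so its norm is at most $\pi$. Pairing it with the nonnegative lower-triangular matrix $A$ gives the lower bound in part 3.

For $0<t\le1$, let $m_i(t)$ be the least $m$ with $F_i(m)\ge t$. By (b) and $m_i(t)\le i$, this is nondecreasing in $i$. Hence $m_i(t)\le m_{n_r}(t)\le L_r$ on each greedy block, and so $N(t)\le\sum_i1/m_i(t)$. Lemma 3(1) gives $\sum_j\tau_j=\int_0^1N(t)\,dt$. Therefore, by (5),

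$$\|A\|_*\le24\kappa\sum_i\int_0^1\frac{dt}{m_i(t)}=24\kappa\sum_{j\le i}\frac{P_{ij}}{i-j+1}.\tag{11}$$

The inequality $P\le\kappa A$ finishes the proof. ∎

## Appendix D. Proofs of Theorems 2 and 3

If $j\le J\le\min\{2j,\ell-k\}$, then $\log(e\ell/(k+J))$ is at least $1$ and at least $\log(e\ell/(k+j))-1$. Hence

$$\varphi_k(J)\ge\varphi_k(j)/4.\tag{12}$$

**Lemma 4.** *Suppose that $P_{iv}=1/i$ for all $v\le i$ and $i>k$. Then $\tau_{k+j}\le4\varphi_k(j)$. If also $k\le\ell/2$ and $P_{ii}\ge1/10$ for $i\le k$, then $\tau_{k+j}\ge\varphi_k(j)/10$.*

*Proof.* Consider $k+j$ blocks of mass at least $t$. The last $\lceil j/2\rceil$ of them contain only indices $i>k$ with $i\ge(k+j)/2$. Each of these blocks $I$ satisfies $t\le|I|/\max I\le\sum_{i\in I}1/i$. Summing gives

$$\frac{tj}2\le1+\log\frac{2\ell}{k+j}\le2\log\frac{e\ell}{k+j}.$$

Together with $t\le1$, this is the upper bound.

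For the lower bound, put $t=\varphi_k(j)/10$. If $k+j>3\ell/4$, then $j>\ell/4$ and $t\le\min\{1/10,1/\ell\}$, so blocks of length one suffice.

Otherwise, take $k$ blocks of length one and continue with $n_r=n_{r-1}+1+\lfloor2tn_{r-1}\rfloor$. Each new block has mass at least $2t/(1+2t)\ge t$, and $n_{k+j}\le(k+j)e^{2tj}$. With $x=\log(\ell/(k+j))>1/4$, we have $2tj\le(1+x)/5\le x$. Thus $n_{k+j}\le\ell$. ∎

### D.1 Proof of Theorem 2

**Part 1.** Move the scores $s_i$ with $i>k$ into the content term. Its factorization norm is then at most $2B$, and the new prior satisfies both hypotheses of Lemma 4. The upper bound follows from (5).

Let $J=\min\{2j,\ell-k\}$, so that $J/(J-j+1)\le\max\{2,1/\delta\}$. By (10), Lemma 4 and (12),

$$\sigma_j(A^{(k)})\ge c_{B,\delta}\,\varphi_k(j).$$

This is the claim if $k=0$. For $k\ge1$, let $A_{11}$ be the leading $k\times k$ block of $A$, and let $A_{21}$ be the block below it. The off-diagonal entries of $A_{11}$ are at most $\kappa e^{-s_k}\le1/(4k)$. So its diagonal entries are at least $3/4$, its off-diagonal part has norm at most $1/4$, and $\sigma_k(A_{11})\ge1/2$. Now

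$$\begin{pmatrix}A_{11}&0\\0&A^{(k)}\end{pmatrix}=\begin{pmatrix}I&0\\-A_{21}A_{11}^{-1}&I\end{pmatrix}A.$$

By Theorem 1(2), the first factor on the right has norm at most $1+4\kappa$. Hence

$$\sigma_{k+j}(A)\ge\frac{\min\{1/2,\ \sigma_j(A^{(k)})\}}{1+4\kappa},$$

which gives the lower bound.

**Part 2.** The prior of $\operatorname{softmax}(S+M)$ is uniform on each prefix, so $\tau_j\asymp\varphi_0(j)$ by Lemma 4.

For $\operatorname{softmax}(\Sigma+M)$, formula (4) shows that the segmentation numbers are at least as large. Its rows $i>d$ are uniform, so Lemma 4 gives $\tau_j\le4\varphi_d(j-d)\le8\varphi_0(j)$ for $j\ge2d$. For $j<2d$, we have $\tau_j\le1\le2d\,\varphi_0(j)$.

In both cases, apply (5) with $J=\min\{2j,\ell\}$ and use (12). ∎

### D.2 Proof of Theorem 3

**Part 1.** Put $\Pi=A_p\cdots A_1$ and $\beta=\log_2C_0$. Iterating the hypothesis gives $\tau_n\le C_0(J/n)^\beta\tau_J$ for $n\le J\le\ell$. Therefore

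$$\sigma_n(\Pi)\le\prod_{a=1}^p\sigma_{\lceil n/p\rceil}(A_a)\le C(J/n)^{\beta p}\tau_J^{\,p},\qquad n\le J,\tag{13}$$

where $C\ge1$ depends only on $B,p,C_0$. Taking $n=J=j$ gives the upper bound.

For the lower bound, let $J=\min\{2j,\ell\}$ and take the greedy segmentation at level $t=\tau_J$. Let $f$ be nonnegative and nondecreasing on $I_r$, where $r\le J$. By Chebyshev's sum inequality and Lemma 3(4),

$$\sum_{v\in I_r,\,v\le i}P_{iv}f(v)\ge\frac t{L_r}\sum_{v\in I_r,\,v\le i}f(v),\qquad i\in I_r.$$

Apply this successively to $f(v)=u_v^a$ for $a=0,\dots,p-1$, using $\sum_{n=1}^un^a\ge u^{a+1}/(a+1)$. Since $P$ is nonnegative, we obtain $(P^p\mathbf1_{I_r})_i\ge(tu_i/L_r)^p/p!$ on $I_r$.

By (8), $\Pi\ge\kappa^{-p}P^p$ entrywise. With $e_r=L_r^{-1/2}\mathbf1_{I_r}$, the lower-triangular matrix $T=(e_r^\top\Pi e_s)_{r,s\le J}$ therefore has diagonal entries at least $(t/\kappa)^p/(p+1)!$. Its singular values are at most those of $\Pi$, so (13) gives

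$$\Big(\frac{(t/\kappa)^p}{(p+1)!}\Big)^J\le\det T\le e^{\beta pJ}(Ct^p)^{j-1}\sigma_j(\Pi)^{J-j+1}.$$

Thus $\sigma_j(\Pi)\ge c^{J/(J-j+1)}t^p$ for some $c=c(B,p,C_0)>0$. The exponent is at most $\max\{2,1/\delta\}$, and $t\ge\tau_j/C_0$. This proves the lower bound.

**Part 2.** Here $F_i(m)=G_m/G_i$. The plain mask is covered by Lemma 4.

For a window or a linear bias, $G_m\asymp\min\{m,w\}$. The mass of a block $I$ is then at most a constant times $\sum_{i\in I}1/\min\{i,w\}$. Summing over the last $\lceil j/2\rceil$ blocks gives

$$j\tau_j\le C\big(\ell/w+1+\log_+(2w/j)\big).$$

Together with $\tau_j\le1$, this is the upper bound. Blocks of equal length $\lfloor\ell/j\rfloor$ give $\tau_j\ge c\min\{1,\ell/(wj)\}$. For $j\le w$, the segmentation of Lemma 4 on the first $w$ tokens gives $\tau_j\ge c\min\{1,j^{-1}\log(ew/j)\}$. The larger of these two bounds has the stated order.

For $0<\alpha<1$, we have $F_i(m)\asymp(m/i)^{1-\alpha}$. An increasing power commutes with the max–min, so the claim follows from the plain case.

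For $\alpha=1$, we have $F_i(m)\asymp\log(em)/\log(ei)$, and equal blocks give the lower bound. If $j\le\sqrt\ell$, the upper bound follows from $\tau_j\le1$. Otherwise, one of the last $\lceil j/2\rceil$ blocks has length at most $2\ell/j$ and ends at an index at least $\sqrt\ell/2$. Its mass is $O(\log(e\ell/j)/\log(e\ell))$.

For $\alpha>1$, we have $1\ge\tau_j\ge\tau_\ell=1/G_\ell\ge1/\zeta(\alpha)$.

Finally, the argument for (12) shows that each profile in the table decreases by at most a factor of $4$ when $j$ is replaced by $\min\{2j,\ell\}$. Hence part 1 applies. ∎

## Appendix E. Proof of Theorem 4

We use two perturbation theorems.

- *Mirsky (1960).* The $\ell^1$, $\ell^2$ and $\ell^\infty$ distances between the ordered singular values of $X$ and $Y$ are at most $\|X-Y\|_*$, $\|X-Y\|_{\mathrm F}$ and $\|X-Y\|$, respectively.
- *Kahan (1975).* If $X$ is Hermitian and $Y$ is arbitrary, their eigenvalues can be matched so that $\sum_j|\lambda_j(X)-\lambda_j(Y)|^2\le2\|X-Y\|_{\mathrm F}^2$.

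In both the causal and the bidirectional case, the definitions give

$$A^0_{ij}\le\frac\kappa{G_i},\qquad A^0_{ii}\ge\frac1{\kappa G_i},\qquad\max\Big\{1,\frac i\ell G_\ell\Big\}\le G_i\le G_\ell.\tag{14}$$

**Part 1.** Suppose first that $G_\ell\le C$ along a subsequence. Then we are in the causal case and $c<1$. Along this subsequence, $P_{ii}\ge1/C$ for all $i$, so $\tau_\ell\ge1/C$. All three statements fail:

- By (5) with $J=\ell$, the first $(1-\delta)\ell$ singular values stay bounded away from zero. Choosing $\delta<1-c$ contradicts (i).
- The eigenvalues $A_{ii}$ are at least $1/(\kappa C)$, which contradicts (ii).
- Since $s_i\ge0$, any $x<-\log C$ contradicts (iii).

We may therefore assume that $G_\ell\to\infty$. For every $\eta\in(0,1)$, (6), (14) and the row sums of $A^0$ give

$$\frac1\ell\|A-D\|_{\mathrm F}^2\le\frac1\ell\|A^0\|_{\mathrm F}^2\le\frac\kappa\ell\sum_i\frac1{G_i}\le\kappa\Big(\eta+\frac1{\eta G_\ell}\Big).$$

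So the left side tends to zero. By the two perturbation theorems, both $\mu_A^{\rm sv}$ and $\mu_A^{\rm eig}$ are at Wasserstein distance $o(1)$ from $\ell^{-1}\sum_i\delta_{d_i}$. Hence each of (i) and (ii) holds exactly when the empirical law of $d_i/(1-d_i)$ converges on $[0,\infty]$ to $c\delta_\infty+(1-c)\delta_0$.

For $i\ge\eta\ell$, (6) and (14) give

$$\frac1\kappa\cdot\frac{e^{s_i}-1}{G_\ell}\le\frac{d_i}{1-d_i}\le\frac\kappa\eta\cdot\frac{e^{s_i}-1}{G_\ell}.$$

Convergence to a law on $\{0,\infty\}$ is unaffected by multiplying the points by factors bounded above and below. The excluded fraction $\eta$ is arbitrary, and $1/G_\ell\to0$. The condition is therefore equivalent to the same convergence for the points $e^{s_i}/G_\ell$, which is (iii).

**Part 2.** By (6) and Mirsky's theorem, the sum is at most $\|A^0\|_*$.

In the bidirectional case, $A^0$ is the matrix $W$ of Appendix C with each row divided by a number at least $\ell$. Hence $\|A^0\|_*\le\|W\|_*/\ell\le\gamma_2(W)\le\kappa$.

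For the plain causal mask, (11) gives $\|A^0\|_*\le24\kappa\sum_i(1+\log i)/i\le24\kappa\log^2(e\ell)$.

**Part 3.** Let $E$ be the projection onto the first $k$ coordinates. By (6) and (14),

$$1-d_i\le\frac1{e^{s_i}A^0_{ii}}\le\kappa\varepsilon\quad(i\le k),\qquad d_i\le e^{s_i}A^0_{ii}\le\kappa\varepsilon\quad(i>k).$$

Put $A'=(I-E)A^0(I-E)$. Then

$$A-(E+A')=(D-E)(I-A^0)+(I-E)A^0E.$$

The entries of $A^0$ are at most $\kappa/\ell$. Bounding operator norms by Frobenius norms gives

$$\|A-(E+A')\|\le\kappa(1+\kappa)\varepsilon+\kappa\sqrt{k/\ell},\qquad\|A^0-A'\|\le\kappa\sqrt{2k/\ell}.$$

The singular values of $E+A'$ consist of $k$ ones together with $\sigma_1(A'),\dots,\sigma_{\ell-k}(A')$. Sorting does not increase the uniform distance between two lists. Two applications of Mirsky's theorem therefore give a total error of at most $3\kappa^2(\varepsilon+\sqrt{k/\ell})$. ∎
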